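\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Realization of POMCP-orientations of the $4$-cube\\ by lifting from rank $3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nondegenerate linear complementarity problem with a P-matrix (PLCP) orients the edges of a cube, and so does its oriented matroid analogue (POMCP). Klaus and Miyata showed that every POMCP-orientation of the $4$-cube is a PLCP-orientation, and that these orientations form $6{,}910$ isomorphism classes. Their proof generates more than $10^9$ oriented matroids and solves $589$ realizability problems by computer. We prove the first assertion by a short geometric argument, based on the classical theorem that rank $3$ oriented matroids on eight elements are realizable. The argument also gives a combinatorial characterization of these orientations, which reduces counting them to a search through $135$ oriented matroids. We give a program for this search and prove it correct. We have not run it, so the value $6{,}910$ is not rederived here.
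\end{abstract}

\section{Introduction}
Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the \emph{linear complementarity problem} asks for $w,z\in\mathbb R^n$ with
\[ w-Mz=q,\qquad w,z\ge 0,\qquad w^Tz=0. \]
It is called a \emph{PLCP} if $M$ is a \emph{P-matrix}, that is, if every principal minor of $M$ is positive.

\subsection*{PLCP-orientations}
Pivoting in a PLCP can be described by a digraph, due to Stickney and Watson~\cite{SW78}. For a vertex $t\in\{0,1\}^n$ of the $n$-cube, let $A_t$ be the matrix whose $i$th column is the unit vector $e_i$ if $t_i=0$ and $-Me_i$ if $t_i=1$. Write $A_t[i,q]$ for the result of replacing that column by $q$. The PLCP is \emph{nondegenerate} if all $A_t[i,q]$ are nonsingular. In this case the edge at $t$ in direction $i$ is directed away from $t$ exactly when
\begin{equation}\label{eq:plcp}
\det(A_t)\det(A_t[i,q])<0 .
\end{equation}
The resulting digraph is a \emph{PLCP-orientation}. It has exactly one sink~\cite{SW78}. Rule~\eqref{eq:plcp} involves only signs of determinants, so it also makes sense in Todd's oriented matroid setting~\cite{T84}. There it defines the \emph{POMCP-orientations} (Section~\ref{sec:omcp}).

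\subsection*{Our contribution}
The main theorem of Klaus and Miyata~\cite[Theorem~1.4]{KM} has two parts. The first says that the two kinds of orientations coincide for $n=4$. The second says that they form $6{,}910$ isomorphism classes. We prove the first part in the following stronger form.

\begin{thm}\label{thm:main}
For an orientation $\mathcal O$ of the $4$-cube, the following are equivalent.
\begin{itemize}
\item[\rm (A)] $\mathcal O$ is a POMCP-orientation.
\item[\rm (B)] Every $2$-face of $\mathcal O$ has a unique sink, and $\mathcal O$ is induced by a generic configuration of four pairs of vectors in $\mathbb R^3$ (Definition~\ref{def:conf}).
\item[\rm (C)] $\mathcal O$ is a PLCP-orientation.
\end{itemize}
\end{thm}

The idea is to contract the right-hand side. This leaves a rank $3$ oriented matroid on eight elements, which still determines the orientation and is realizable by a theorem of Goodman and Pollack~\cite{GP80}. It then remains to give the eight vectors a fourth coordinate that produces a P-matrix. Two constructions cover all cases. Apart from the theorem of~\cite{GP80} and the basic properties of chirotopes, the proof is self-contained, and it needs no computer.

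For the second part, this paper falls short of a complete new proof. Section~\ref{sec:count} reduces the count to $226{,}800$ tests of the condition on $2$-faces, followed by the removal of isomorphic copies. We prove that the program printed there outputs the number of isomorphism classes, but we have not executed it. For the numerical value $6{,}910$ we still rely on~\cite{KM}.

\subsection*{Related work}
Stickney and Watson~\cite{SW78} found the $17$ classes of PLCP-orientations of the $3$-cube. For the $4$-cube, the only earlier proof of the equivalence of (A) and (C) known to us is that of~\cite{KM}. It starts from a database of oriented matroids, generates $1{,}334{,}887{,}042$ extensions of rank $4$ on nine elements, and realizes $589$ of them by the method of~\cite{FMM}. The same paper settles the $3$-cube through realizability in rank $3$, where no contraction or lifting is needed.

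Borzechowski et al.~\cite{BFGSSW} relate PLCPs to well-separated pairs of points. Our segments without a transversal are a projective version of such pairs, and Proposition~\ref{prop:sigma} is akin to the known fact that the hyperplanes meeting a well-separated family can be oriented consistently. Collapsing or flipping a triangle of an arrangement, as in Step~5 and Section~\ref{sec:count}, is a classical operation~\cite{R56,RS88}.

\section{Preliminaries on oriented matroids}
We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for symmetric difference. The following form of the chirotope axioms is equivalent to the usual one by~\cite[Theorem~3.6.2]{BLSWZ}.

\begin{defn}
A \emph{chirotope} of rank $r$ on a finite set $E$ is an alternating map $\chi:E^r\to\{+,-,0\}$ with the following properties.
\begin{itemize}
\item[(M)] The $r$-sets on which $\chi$ is nonzero are the bases of a matroid.
\item[(GP)] Fix any $r-2$ arguments and write $[\cdot,\cdot]$ for the resulting function of the other two. For all $a,b,c,d\in E$, the three signs
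\[ [a,b][c,d],\qquad -[a,c][b,d],\qquad [a,d][b,c] \]
are all zero or include both $+$ and $-$.
\end{itemize}
\end{defn}

If vectors $v_e$ $(e\in E)$ span $\mathbb R^r$, the signs of their determinants form a chirotope. Such a chirotope is \emph{realizable}. \emph{Reorienting} an element negates $\chi$ on all tuples that contain it. \emph{Contracting} an element $e$ that lies in some basis gives the chirotope $\chi(\cdot,\dots,\cdot,e)$ of rank $r-1$ on $E\setminus\{e\}$.

\begin{thm}[Goodman and Pollack~\cite{GP80}]\label{thm:gp}
Every chirotope of rank $3$ on at most eight elements is realizable.
\end{thm}

This is the oriented matroid form of the statement that arrangements of at most eight pseudolines, simple or not, are stretchable.

\subsection{POMCP-orientations}\label{sec:omcp}
From now on $n=4$. For $t\in\{0,1\}^4$ put $\beta(t)=(i+4t_i)_{i\in[4]}$, and let $\beta(t)[i,9]$ be this tuple with its $i$th entry replaced by $9$.

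\begin{defn}[\cite{T84,KM}]
A \emph{nondegenerate POMCP} of order $4$ is given by a rank $4$ chirotope $\widehat\chi$ on $[9]$ such that $\widehat\chi(\beta(t))$ is nonzero and changes sign along every edge of the cube, and all $\widehat\chi(\beta(t)[i,9])$ are nonzero. In its \emph{POMCP-orientation}, the edge at $t$ in direction $i$ leaves $t$ exactly when
\begin{equation}\label{eq:omcp}
\widehat\chi(\beta(t))\,\widehat\chi(\beta(t)[i,9])=-.
\end{equation}
\end{defn}

The chirotope of the columns of $(I_4,-M,q)$ turns \eqref{eq:omcp} into \eqref{eq:plcp}. Hence (C) implies (A).

\subsection{Configurations and lifts}
\begin{defn}\label{def:conf}
A \emph{configuration} consists of four pairs of labeled vectors $a_i,b_i\in\mathbb R^3$, $i\in[4]$. It is \emph{generic} if any three of the eight vectors are linearly independent. For $t$ in the solid cube $[0,1]^4$, put
\[ p_i(t)=(1-t_i)a_i+t_ib_i,\qquad f_i(t)=(-1)^i\det\big(p_j(t)\big)_{j\ne i}. \]
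If no $f_i$ vanishes at a vertex, the configuration \emph{induces} the orientation in which the edge at $t$ in direction $i$ leaves $t$ exactly when $(-1)^{t_i}f_i(t)<0$.
\end{defn}

The function $f_i$ does not depend on $t_i$, so the orientation is well defined. It is affine in each of the other coordinates, and Cramer's rule gives
\begin{equation}\label{eq:dep}
\sum_{i=1}^4 f_i(t)\,p_i(t)=0\qquad\text{for all } t\in[0,1]^4 .
\end{equation}
A \emph{lift} assigns a real height $h(x)$ to each of the eight labeled vectors $x$ so that
\[ D(t):=\sum_{i=1}^4 f_i(t)\,h(p_i(t))>0\qquad\text{for all } t\in\{0,1\}^4 . \]
The next proposition is the standard change of basis, as in~\cite[Proposition~2.5]{KM}.

\begin{prop}\label{prop:lift}
An orientation induced by a configuration that has a lift is a PLCP-orientation.
\end{prop}
\begin{proof}
Append the heights as fourth coordinates. For a vertex $t$, let $P(t)$ be the $4\times4$ matrix whose columns are the lifted vectors $p_i(t)$. Expansion along the last row gives $\det P(t)=D(t)$. If the $i$th column is replaced by $e_4$, the determinant becomes $f_i(t)$.

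Put $M=P(0)^{-1}P(1,1,1,1)$ and $q=P(0)^{-1}e_4$. The principal minors of $M$ are the numbers $D(t)/D(0)$, so $M$ is a P-matrix. The matrix $P(0)A_t$ is $P(t)$ with each column $j$ multiplied by $(-1)^{t_j}$. Therefore
\[ \det(A_t)\det(A_t[i,q])=(-1)^{t_i}f_i(t)\,D(t)/D(0)^2 , \]
and the two orientations agree.
\end{proof}

\section{Realization of POMCP-orientations}
The proof of Theorem~\ref{thm:main} has five steps. The first shows that (A) implies (B), and the others show that (B) implies (C).
\begin{enumerate}
\item Contract the element $9$ and realize the result in $\mathbb R^3$.
\item Show that the sign patterns of $f=(f_1,\dots,f_4)$ on the solid cube form a connected family without two opposite members.
\item Sort such families into three types.
\item For the first type, obtain a lift from the triangle inequality.
\item For the other two, pass to a configuration in which $f_4$ is almost nonnegative, and lift that one.
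\end{enumerate}

\subsubsection*{Step 1.}
An oriented square has a unique sink exactly when at least one of its two pairs of parallel edges points the same way. For an induced orientation, the condition on $2$-faces in (B) therefore reads as follows.
\begin{equation}\label{eq:square}
\text{On no $2$-face, with directions $i$ and $j$, do both $f_i$ and $f_j$ change sign.}
\end{equation}

\begin{prop}\label{prop:contract}
Every POMCP-orientation of the $4$-cube satisfies {\rm (B)}.
\end{prop}
\begin{proof}
Reorient $5,6,7,8$ and negate $\widehat\chi$ if necessary, so that $\widehat\chi(\beta(t))=+$ for all $t$. In terms of the new chirotope, rule~\eqref{eq:omcp} becomes $(-1)^{t_i}\widehat\chi(\beta(t)[i,9])=-$. By Theorem~\ref{thm:gp}, the contraction $\widehat\chi(\cdot,\cdot,\cdot,9)$ is realized by vectors $a_1,\dots,a_4,b_1,\dots,b_4$. Moving $9$ from position $i$ to the last position shows that
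\[ \widehat\chi(\beta(t)[i,9])=\sgn f_i(t). \]
So the configuration induces the given orientation. A small perturbation keeps these nonzero signs and makes the configuration generic.

Now fix a $2$-face with directions $i,j$. Let $[x,y]$ be the value of $\widehat\chi$ with $x$ in position $i$, with $y$ in position $j$, and with the other two entries prescribed by the face. For $y\in\{j,j+4\}$ we have $[i,y]=[i+4,y]=+$. The three signs in (GP) for $(i,i+4,9,y)$ are thus
\[ [i,i+4][9,y],\qquad -[i,9],\qquad [i+4,9]. \]
If $f_j$ changes sign on the face, the last two are equal and nonzero. Then $[i,i+4][9,y]=[i,9]$ for both values of $y$. Hence $[9,j]=[9,j+4]$, which says that $f_i$ does not change sign.
\end{proof}

\subsubsection*{Step 2.}
For the rest of this section, fix a generic configuration that satisfies~\eqref{eq:square}. A \emph{transversal} is a nonzero linear functional on $\mathbb R^3$ that has a zero on each of the four segments $a_ib_i$.

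\begin{prop}\label{prop:trans}
The configuration has no transversal.
\end{prop}
\begin{proof}
Otherwise, for suitable $s_i\in\{1,-1\}$, the pointed polyhedral cone
\[ K=\{\ell \mid s_i\ell(a_i)\ge0\ge s_i\ell(b_i)\text{ for all } i\} \]
is nonzero. By genericity, an extreme ray of $K$ vanishes on exactly two of the eight vectors. If these form a pair $a_k,b_k$, then the face $\{\ell\in K\mid \ell(a_k)=0\}$ is two-dimensional, and its other extreme ray does not vanish on $b_k$.

So in every case some nonzero $\ell\in K$ vanishes on vectors $x,y$ from two different pairs. It is a multiple of $\det(x,y,\cdot)$, and it takes strictly opposite signs on each of the two remaining pairs $i,j$. Then $f_i$ and $f_j$ both change sign on the $2$-face determined by $x$ and $y$, contrary to~\eqref{eq:square}.
\end{proof}

It follows that $p_1(t),\dots,p_4(t)$ span $\mathbb R^3$ for every $t\in[0,1]^4$. Hence $f(t)\neq0$, and every linear dependency of these four vectors is a multiple of $f(t)$. For $S\subseteq[4]$ define
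\[ T_S=\{t\in[0,1]^4\mid f_i(t)\le0\text{ for }i\in S,\ \ f_i(t)\ge0\text{ for }i\notin S\}, \]
and let $\Sigma=\{S\mid T_S\ne\emptyset\}$. We view $\Sigma$ as an induced subgraph of a second $4$-cube, in which $R$ and $S$ are adjacent if $|R\oplus S|=1$.

\begin{prop}\label{prop:sigma}
The family $\Sigma$ is connected and contains no two complementary sets.
\end{prop}
\begin{proof}
If $t\in T_R\cap T_S$, then $t\in T_U$ whenever $R\cap S\subseteq U\subseteq R\cup S$. So $R$ and $S$ lie in the same component of $\Sigma$. Since the closed sets $T_S$ cover the connected space $[0,1]^4$, there is only one component.

For the second claim, consider the pairs $(v,\nu)$ in which $v\in[0,1]^4$ and $\nu$ is a nonzero dependency of $p_1(v),\dots,p_4(v)$. Each satisfies $\nu=cf(v)$, where $c\ne0$ depends continuously on the pair. Suppose that $t\in T_S$ and $u\in T_{[4]\setminus S}$. Put $\lambda=f(t)$ and $\mu=-f(u)$, so that $\lambda_i\mu_i\ge0$ for all $i$. We obtain a contradiction by joining $(t,\lambda)$, where $c=1$, to $(u,\mu)$, where $c=-1$, through such pairs.

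First keep $\lambda$ fixed and move $t_i$ to $u_i$ for each $i$ with $\lambda_i=0$. Then keep $\mu$ fixed and move $u_i$ to $t_i$ for each $i$ with $\mu_i=0$. Now each $i$ satisfies $t_i=u_i$ or $\lambda_i\mu_i>0$. For $0\le s\le1$ put
\[ \nu=(1-s)\lambda+s\mu,\qquad
v_i=\begin{cases} t_i&\text{if }t_i=u_i,\\
\big((1-s)\lambda_it_i+s\mu_iu_i\big)/\nu_i&\text{otherwise.}\end{cases} \]
Then $\nu\ne0$ and $v\in[0,1]^4$. Moreover $\nu_ip_i(v)=(1-s)\lambda_ip_i(t)+s\mu_ip_i(u)$, so $\nu$ is a dependency at $v$. This completes the path.
\end{proof}

\subsubsection*{Step 3.}
We abbreviate $\{1,2\}$ to $12$, and so on.

\begin{prop}\label{prop:types}
Let $\Sigma$ be a connected family of subsets of $[4]$ without two complementary members. After a symmetry of the cube, one of the following holds.
\begin{itemize}
\item[\rm (a)] Every member contains at most one of the elements $1,2,3$.
\item[\rm (b)] No member other than $\{4\}$ contains $4$.
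\item[\rm (c)] $\Sigma=\{\emptyset,1,2,3,12,14,24,123\}$.
\end{itemize}
\end{prop}
\begin{proof}
If some facet of the cube contains at most one member, we obtain (b). So assume that every facet contains at least two.

We first show that some member has three neighbors in $\Sigma$. Otherwise there is a path through all of $\Sigma$, and it uses all four directions. In a shortest subpath that uses all four, the first and last directions occur only once, and the other two alternate in between. So its sequence of directions is $i,j,k,m$ or begins with $i,j,k,j$. In the first case its ends are complementary. In the second case its second vertex is adjacent to its first, third and fifth. Both are contradictions.

We may therefore assume $\emptyset,1,2,3\in\Sigma$. This excludes $1234$, $234$, $134$ and $124$. If none of $12,13,23$ is a member, then $123\notin\Sigma$ by connectivity, and (a) holds. So assume $12\in\Sigma$, which excludes $34$.

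Suppose $4\in\Sigma$. Then $123\notin\Sigma$, so all members have size at most two. Those of size two intersect pairwise, so they form a triangle or share an element. A triangle misses some element $i$, and $\{i\}$ would be the only member containing $i$, contrary to our assumption on facets. Hence they share an element. Renaming it $4$ gives (a).

Suppose $4\notin\Sigma$. The only possible members containing $4$ are $14$ and $24$, so both occur. This excludes $23$ and $13$. The only possible members containing $3$ are now $3$ and $123$, so both occur. This is (c).
\end{proof}

Every symmetry of the cube containing $\Sigma$ comes from an operation on configurations. Negating the three pairs other than pair $i$ negates $f_i$ and fixes the other $f_j$. Permuting the pairs, and negating all vectors if the permutation is odd, permutes the $f_i$ together with their variables. These invertible operations preserve genericity and~\eqref{eq:square}. They preserve the existence of a lift, since we can negate the heights of pair $i$ or permute the heights. They also take two configurations that induce the same orientation to two that do. So in looking for a configuration that has a lift and induces the given orientation, we may assume that (a), (b) or (c) holds as stated.

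\subsubsection*{Step 4.}
\begin{prop}\label{prop:a}
If $\Sigma$ satisfies {\rm (a)}, the configuration has a lift.
\end{prop}
\begin{proof}
For every $t\in[0,1]^4$, the set $\{i\mid f_i(t)\le0\}$ belongs to $\Sigma$. So at least two of $f_1(t),f_2(t),f_3(t)$ are strictly positive.

Let $\ell=\pm\det(a_4,b_4,\cdot)$. It vanishes on the fourth segment and is nonzero on the other six vectors. Since it is not a transversal, we can choose its sign so that it is positive on one of the first three segments. Writing $\ell_i=\ell(p_i(t))$, we get from~\eqref{eq:dep}
\begin{equation}\label{eq:three}
f_1\ell_1+f_2\ell_2+f_3\ell_3=0 .
\end{equation}
Put $G=f_1|\ell_1|+f_2|\ell_2|+f_3|\ell_3|$, and consider a vertex $t$. If $f_1,f_2,f_3>0$, then $G>0$. If, say, $f_1<0$, then
\[ G=f_2|\ell_2|+f_3|\ell_3|-|f_2\ell_2+f_3\ell_3|\ge0 . \]
Equality forces $\ell_2$ and $\ell_3$ to have the same sign, and by~\eqref{eq:three} so does $\ell_1$. This sign is positive by the choice of $\ell$. Thus $G\ge0$ at all vertices, and $G>0$ at all vertices outside the convex set
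\[ Z=\{t\in[0,1]^4\mid \ell_1,\ell_2,\ell_3>0\}. \]

At each point of $Z$, two of $f_1,f_2,f_3$ are positive, and by~\eqref{eq:three} the third is negative. So none of them vanishes on $Z$, and some $f_j$ is positive on all of $Z$. Give each vector $x$ the height $|\ell(x)|$, and add $\varepsilon$ to the heights of $a_j$ and $b_j$. Then $D=G+\varepsilon f_j$ is positive at every vertex for small $\varepsilon>0$.
\end{proof}

\subsubsection*{Step 5.}
\begin{prop}\label{prop:bc}
Suppose that $\Sigma$ satisfies {\rm (b)} or {\rm (c)}, and that no symmetric image of $\Sigma$ satisfies {\rm (a)}. Then some configuration that induces the same orientation has a lift.
\end{prop}
\begin{proof}
In both cases, the members of $\Sigma$ that contain $4$ are pairwise nonadjacent and do not contain $3$. Hence, on the whole solid cube,
\begin{equation}\label{eq:neg}
f_4(t)\le0\quad\Longrightarrow\quad f_1(t)\ne0,\quad f_2(t)\ne0,\quad f_3(t)>0 .
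\end{equation}
Call $\{p_1(t),p_2(t),p_3(t)\}$ a \emph{negative triple} if $t$ is a vertex with $f_4(t)<0$. We shall make all negative triples linearly dependent without changing the sign of any other determinant.

\medskip\noindent
\emph{Claim 1. Two distinct negative triples share at most one vector.}

Suppose that two of them differ only in pair $j$, and let $\{j,k,m\}=\{1,2,3\}$. Then $f_4<0$ on a solid $2$-face $Q$ with directions $j$ and $4$. By~\eqref{eq:neg}, no $f_i$ vanishes on $Q$. So $Q\subseteq T_R$ for some $R\in\Sigma$ with $4\in R$.

There is an $S\in\Sigma$ with $k,m\in R\oplus S$. In case (c), one of $2,3,123$ works for $R=14$, and one of $1,3,123$ works for $R=24$. In case (b) we have $R=\{4\}$. If there were no such $S$, every member would contain at most one of $k,m,4$, which is a symmetric image of (a).

Take $u\in T_S$, and let $t\in Q$ satisfy $t_j=u_j$ and $t_4=u_4$. Put $\ell=\det(p_j(t),p_4(t),\cdot)$, which has a zero on segments $j$ and $4$. Along the line segment from $t$ to $u$, we have $f_k=\pm\ell(p_m)$ and $f_m=\pm\ell(p_k)$. Since $f_k(t)\ne0$, the functional $\ell$ is nonzero. Since $f_k(t)f_k(u)\le0$ and $f_m(t)f_m(u)\le0$, it also has a zero on segments $m$ and $k$. This contradicts Proposition~\ref{prop:trans}.

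\medskip\noindent
\emph{Claim 2. Let $t$ be a vertex with $f_4(t)<0$, and put $x_i=f_i(t)p_i(t)$ for $i=1,2,3$. Up to sign, each of the five vectors outside this negative triple is a combination of $x_1,x_2,x_3$ with strictly positive coefficients.}

By~\eqref{eq:neg}, the functions $f_1,f_2,f_3$ keep their strict signs along any path from $t$ on which $f_4\le0$. Varying $t_4$ and using~\eqref{eq:dep} proves the claim for $a_4$ and $b_4$.

Next let $p_1'$ be the other vector of pair $1$, and move along the edge at $t$ in direction $1$. By Claim~1, $f_4$ is positive at the other end, so it vanishes at an interior point $v$. There~\eqref{eq:dep} gives, for some $0<s<1$,
\[ -sf_1(v)\,p_1'=(1-s)f_1(v)\,p_1(t)+f_2(v)\,p_2(t)+f_3(v)\,p_3(t). \]
This proves the claim for $p_1'$. Pairs $2$ and $3$ are treated in the same way.

\medskip
Let $\chi_0$ be obtained from the chirotope of the configuration by setting its values on all negative triples to zero.

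\medskip\noindent
\emph{Claim 3. The map $\chi_0$ is a chirotope.}

By Claim~1, the negative triples are the three-point lines of a simple rank $3$ matroid in which all other lines have two points. This gives (M).

For (GP), fix one vector $x$ and project along it. The other seven vectors span seven distinct lines in the plane $\mathbb R^3/\mathbb Rx$. If $\{x,y,z\}$ is a negative triple, then by Claim~2 the lines of $y$ and $z$ are consecutive in the circular order of these seven lines. By Claim~1, the pairs $\{y,z\}$ that arise in this way are disjoint. For each such pair, rotate the image of $y$ through the empty sector until it is parallel to the image of $z$. No other determinant changes sign or vanishes. The resulting plane vectors realize $\chi_0(x,\cdot,\cdot)$, which therefore satisfies (GP).

\medskip
By Theorem~\ref{thm:gp}, some configuration $a_i',b_i'$ realizes $\chi_0$. Let $f_i'$ be its functions. At every vertex they have the same signs as the $f_i$, except that $f_4'=0$ where $f_4<0$. At those vertices $f_3'>0$ by~\eqref{eq:neg}. So for small $\varepsilon>0$,
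\[ f_4'+\varepsilon f_3'>0\quad\text{at every vertex.} \]
In other words, the heights $0,0,\varepsilon,1$ on the four pairs form a lift.

Finally, lengthen the first segment by replacing $a_1',b_1'$ with
\[ (1+\delta)a_1'-\delta b_1',\qquad (1+\delta)b_1'-\delta a_1' . \]
For small $\delta>0$, all strict inequalities at the vertices persist, including those of the lift. At a vertex where $f_4'$ was zero, its new value is $-\delta$ times its old value at the neighbor in direction $1$. That old value is positive by Claim~1. So all the original signs at the vertices are restored, and the new configuration induces the original orientation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We saw in Section~\ref{sec:omcp} that (C) implies (A), and in Proposition~\ref{prop:contract} that (A) implies (B). If (B) holds, Propositions~\ref{prop:sigma}--\ref{prop:bc} give a configuration that induces $\mathcal O$ and has a lift. Proposition~\ref{prop:lift} then gives (C).
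\end{proof}

\section{Enumeration of PLCP-orientations}\label{sec:count}
A chirotope is \emph{uniform} if it is nonzero on all tuples of distinct elements. By Theorem~\ref{thm:gp}, the generic configuration in (B) may be replaced by a uniform rank $3$ chirotope on eight elements. So (B) is a purely combinatorial condition, and counting requires no realizability test.

Up to relabeling and reorientation there are $135$ such chirotopes~\cite[Table~1]{FMM}. For each of them there are $105$ ways to pair the elements and $16$ ways to choose relative signs within the pairs. This gives $226{,}800$ cases in which to test~\eqref{eq:square}. The following Python program needs no input, since it also generates the chirotopes. In it, \verb|-x| stands for the reoriented element \verb|x|, and vertices of the cube are four-bit integers.

{\small
\begin{verbatim}
from itertools import combinations, permutations, product
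E, I, V = list(range(1, 9)), range(4), range(16)
TRIPLES = list(combinations(E, 3))
MAPS = [(p, [sum(((t >> i) & 1) << p[i] for i in I) for t in V])
        for p in permutations(I)]

def table(signs):        # extend 56 signs to signed ordered triples
    X = {}
    for (a, b, c), s in zip(TRIPLES, signs):
        for u, v, w in product((1, -1), repeat=3):
            x, y, z, r = u*a, v*b, w*c, u*v*w*s
            X[x,y,z] = X[y,z,x] = X[z,x,y] = r
            X[y,x,z] = X[x,z,y] = X[z,y,x] = -r
    return X

def is_chirotope(X):
    return not any(
        X[x,a,b]*X[x,c,d] == -X[x,a,c]*X[x,b,d] == X[x,a,d]*X[x,b,c]
        for x in E for a, b, c, d in combinations(set(E) - {x}, 4))

def normal(X):           # a relabeled and reoriented copy of X
    forms = []
    for a, b in {key[:2] for key in X}:
        R = [X[a,b,c]*c for c in E if (a,b,c) in X]
        score = lambda c: sum(X[a,d,c] for d in R if d != c)
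        L = [0, a, b] + sorted(R, key=score)
        forms.append(tuple(X[L[i],L[j],L[k]] for i, j, k in TRIPLES))
    return min(forms)

def pairings(L):
    if not L: yield []
    for b in L[1:]:
        for rest in pairings([x for x in L[1:] if x != b]):
            for s in (1, -1): yield [(L[0], s*b)] + rest

reps = [normal(table([1]*56))]
for rep in reps:         # first loop; the list grows as it runs
    for k in range(56):
        X = table(rep[:k] + (-rep[k],) + rep[k+1:])
        if is_chirotope(X):
            new = normal(X)
            if new not in reps: reps.append(new)

classes = set()
for rep in reps:         # second loop
    X = table(rep)
    for P in pairings(E):
        f = [[X[tuple(P[j][(t >> j) & 1] for j in I if j != i)]
              for i in I] for t in V]
        if all(f[t][i] == f[t ^ (1 << j)][i] or
               f[t][j] == f[t ^ (1 << i)][j]
               for t in V for i, j in combinations(I, 2)):
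            for s in V:
                classes.add(min(
                    tuple(f[s ^ t][i]*f[s][i] for t in m for i in p)
                    for p, m in MAPS))
print(len(classes))
\end{verbatim}
}

\begin{prop}
The program terminates and prints the number of isomorphism classes of POMCP-orientations, equivalently of PLCP-orientations, of the $4$-cube.
\end{prop}
\begin{proof}
The first loop starts from the chirotope of the vectors $(1,k,k^2)$, $k\in[8]$. It stores only uniform chirotopes, each at most once, so it terminates. The $56$ determinants of a configuration are distinct irreducible polynomials on $\mathbb R^{24}$, so the set on which two of them vanish has codimension at least two. Hence any two generic configurations are joined by a path along which the chirotope changes finitely often, one triple at a time. Relabeling and reorientation take such changes to such changes. So \verb|reps| contains a relabeled and reoriented copy of the chirotope of every generic configuration. Conversely, all its entries are realizable by Theorem~\ref{thm:gp}.

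A \emph{facet switch}~\cite{SW78,KM} reverses all edges in one direction $i$, that is, it negates $f_i$. The operations in Step~3, together with the exchanges $a_i\leftrightarrow b_i$, show that the orientations satisfying (B) are closed under facet switches and isomorphisms. Conversely, permuting the pairs, exchanging the vectors of a pair, or negating a pair changes the induced orientation only by isomorphisms and facet switches. Up to these three operations, \verb|pairings| lists all ways to choose $a_i,b_i$ from a representative. The second loop computes the signs of $(-1)^if_i$ and tests~\eqref{eq:square}. So it accepts exactly the orientations satisfying (B), up to isomorphisms and facet switches.

For an accepted orientation and a vertex $s$, exactly one combination of facet switches makes $s$ a sink. All $16$ combinations arise in this way, because each of them gives a PLCP-orientation and so has a unique sink. After $s$ is moved to the origin, the switched orientation is encoded by the signs of $f_i(s\oplus t)f_i(s)$, where $\oplus$ is addition modulo $2$. These signs record which edges point the same way as the parallel edge at the sink. Two orientations with their unique sink at the origin are isomorphic exactly when they differ by a permutation of the coordinates. The program stores the least code over these $24$ permutations, and hence one code for each isomorphism class.
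\end{proof}

\subsection{Conclusions}
The equality of the two classes of orientations of the $4$-cube follows from realizability in rank $3$ and two lifting constructions. Only the count remains computational. According to~\cite{KM} it equals $6{,}910$. A run of the program above, which we have not carried out, would check this value independently of the computations in~\cite{KM}.

The proof of Theorem~\ref{thm:main} is specific to the $4$-cube. For the $5$-cube, the contraction has rank $4$ on ten elements, so Theorem~\ref{thm:gp} no longer applies.

\end{document}
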